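# Where Precision-Recall Training Stops: The Implicit Bias of PR-Divergences in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PR-divergence $D_\lambda$ of Verine, Negrevergne, Pydi and Chevaleyre trains a generative model for a chosen balance of precision and recall. For $\lambda\neq1$ it vanishes on a large set of distributions, so the objective does not determine the trained model. We find the minimizer that its Wasserstein gradient flow selects, and describe it in high dimension. The flow ends at a divisible sandpile. If the initial model is nearly singular to the target, this sandpile has nearly the worst precision-recall curve of all minimizers. Our main result is a dimension-free forgetting inequality for precision training ($\lambda>1$): running Langevin dynamics before training changes the trained model by at most $e/(e-1)$ times the precision that Langevin dynamics has reached. We deduce limit shapes. For a Gaussian target and any Lipschitz generator whose mean error is much larger than $d^{1/4}$, training returns the target conditioned on a half-space, and the exponent $1/4$ is sharp. For product distributions, it truncates the target along the slowest Langevin mode on which the initial model is wrong. Recall training ($\lambda<1$) instead preserves the least realistic samples of the initial model.

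## 1 Introduction

A generative model $\hat P$ can fail by producing samples that are unlikely under the target $P$ (low precision), or by missing part of $P$ (low recall). Verine et al. [1] showed that each point of the precision-recall (PR) curve is governed by one $f$-divergence $D_\lambda$, and trained models on it. Large values of $\lambda$ favor precision and small values favor recall.

These objectives differ from the usual ones in a basic way. For $\lambda>1$, every model with $\hat P\le\lambda P$ has zero loss. For $\lambda<1$, so does every model with $\hat P\ge\lambda P$. Thus $D_{10}$ is minimized by $P$, and also by $P$ conditioned on any event of probability $1/10$. An expressive generator can represent many of these minimizers, and the training dynamics must choose among them.

**Question 1.** *Does training on $D_\lambda$ still give up precision or recall when the generator could represent the target exactly?*

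If it does, the PR curve tells only part of the story. Two models can have the same curve while covering disjoint parts of the data.

**Question 2.** *Which data does precision training drop, and which bad samples does recall training keep?*

We answer both questions for the standard idealization of adversarial training, in which the discriminator is exact and the generator is unconstrained.

- We show that training converges to a model that equals $\lambda P$ on a set $\Omega$ and is unchanged outside it (Theorem 4.3). This adapts classical facts about obstacle problems. From a nearly singular start, training therefore delivers the requested trade-off and almost nothing more (Corollary 4.4).
- We prove a forgetting inequality for precision training, with a constant independent of the target and the dimension (Theorem 5.1). It reduces the shape of $\Omega$ to the behavior of Langevin dynamics just before it mixes (Theorem 5.2).
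- We prove that recall training leaves untouched a superlevel set of the initial log-likelihood ratio, up to a window of logarithmic width (Theorem 5.3).
- We compute the trained model for Gaussian targets with Lipschitz generators, with a rate (Theorem 6.1), and for product distributions (Theorem 6.2).

## 2 Related works

**Precision and recall in generative models:** PR curves were defined in [2, 3]. Verine et al. [1] introduced $D_\lambda$ and wrote $f$-divergences as mixtures of PR-divergences. The trade-off can also be adjusted after training, by truncation [4] or by rejection sampling [5]. To our knowledge, the selection among the minimizers of $D_\lambda$ has not been studied.

**Gradient flows of divergences:** Yi et al. [6] interpret GAN training as the Wasserstein gradient flow of an $f$-divergence. They point out that freezing the discriminator changes which divergence is followed. Their convergence result concerns strictly convex $f$, for which $P$ is the only minimizer.

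**Sandpiles and degenerate diffusions:** The map that describes our endpoint is known as partial balayage [7], or as the divisible sandpile [8], whose outcome does not depend on the order of topplings. Its role as the long-time limit of Stefan-type equations is known for Lebesgue measure [9, 10]. Briani et al. [11] solve the flow corresponding to $\lambda=1$ and a uniform target, with other boundary conditions, by a double obstacle problem. Section 4.1 is a weighted version of these ideas, and we claim no novelty for its mechanism. The limit shape theorems we know, such as [8, 12], fix the dimension and let the mass grow. Our results in Sections 5 and 6 concern a different regime, where the dimension grows and the sandpile fills a fixed fraction of a probability space.

**Stopping rules and mixing:** The proof of Theorem 5.1 uses a form of the filling scheme [13] and Rota's reverse martingale [14]. Basu, Hermon and Peres [15] used the resulting maximal inequality to compare hitting times with mixing times, up to an additive multiple of the relaxation time. We compare the filling scheme with the diffusion at the same time, so no relaxation time appears. Cutoff for product processes is classical [16], and the expansion behind it enters the proof of Theorem 6.2.

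## 3 Background

**Notation:** A *target* $P$ has a smooth positive density $p$ on a connected open set $\mathcal X\subset\mathbb R^d$. The symbols $\mathbb E$, $L^1$ and $L^2$ refer to $P$. Let $H=\{u\in L^2:\nabla u\in L^2\}$, $\mathcal E(u,v)=\mathbb E[\nabla u\cdot\nabla v]$ and $\mathcal E(u)=\mathcal E(u,u)$. We assume a Poincaré inequality $\operatorname{Var}u\le C_P\,\mathcal E(u)$ on $H$.

The Langevin operator $L=\Delta+\nabla\log p\cdot\nabla$ is defined on its domain $D(L)$ by $\mathbb E[\psi Lu]=-\mathcal E(u,\psi)$ for all $\psi\in H$. It generates the symmetric Markov semigroup $K_t=e^{tL}$. Recall that $\nabla u=0$ a.e. on each level set of $u\in H$. Interior elliptic regularity gives $D(L)\subset H^2_{\rm loc}$, so

$$Lu=0\quad\text{a.e. on }\{u=0\},\qquad u\in D(L).\tag{1}$$

A *model* is a probability distribution $\hat P=\rho P$ with $\rho\in L^2$, and we identify it with $\rho$. Then $K_T\rho$ is the model obtained by running Langevin dynamics for time $T$. We write $\mathrm{TV}(\rho,\rho')=\frac12\mathbb E|\rho-\rho'|$.

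### 3.1 PR-divergences

The precision at slope $s>0$ is $\alpha_s(\rho)=\mathbb E\min(s,\rho)$, and the recall is $\alpha_s(\rho)/s$. The precision is 1-Lipschitz for TV. The PR-divergence of [1] is $D_s=\min(1,s)-\alpha_s$, that is,

$$D_s(\rho)=\mathbb E(\rho-s)_+\quad(s\ge1),\qquad D_s(\rho)=\mathbb E(s-\rho)_+\quad(s\le1).$$

We also treat mixtures that have the same minimizers as $D_\lambda$.

**Definition 3.1 (Objective with threshold $\lambda$).** Let $w$ be a nonnegative measure on $(0,\infty)$ with $\int_{(0,x]}s\,w(ds)\le C(1+x)$ for all $x$. The objective $\int D_s\,w(ds)$ has *threshold* $\lambda$ if $\lambda=\min\operatorname{supp}w>1$ or $\lambda=\max\operatorname{supp}w<1$.

The main example is $D_\lambda$ itself. Another is the *truncated reverse KL*, given by $w(ds)=ds/s$ on $[\lambda,\infty)$ with $\lambda>1$.

### 3.2 Training dynamics

The Wasserstein gradient flow of this objective moves samples with velocity $-\nabla\ell(\rho)$, where $\ell(x)=\int_1^xw(ds)$. Its continuity equation is

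$$\partial_t\rho=L\,\Gamma(\rho),\qquad\Gamma(x)=\int_1^xs\,w(ds).$$

We fill in the jumps of $\Gamma$ and extend it by a constant to $x\le0$, which makes it a maximal monotone graph. For $D_\lambda$ it is a single step. We take the weak form of this equation as the definition of training.

**Definition 3.2 (Trajectory).** A *trajectory* is a family $(\rho_t)_{t\ge0}$, bounded in $L^2$, such that $\rho_t=\rho_0+L\int_0^t\xi_\tau\,d\tau$ for all $t$, where $\xi\in L^2_{\rm loc}([0,\infty);H)$ and $\xi_t\in\Gamma(\rho_t)$ a.e.

**Proposition 3.3.** *Each model $\rho_0$ starts a unique trajectory. It consists of models, and $t\mapsto\alpha_s(\rho_t)$ is nondecreasing for every $s$.*

The practical algorithm of [1] differentiates a primal estimate with the discriminator frozen. In the same idealization this gives $\ell(\rho)=f(1/\rho)$, which depends on the affine normalization of the function $f$ generating $D_\lambda$. For $\lambda>1$, the choice $f(u)=(1-\lambda u)_+$ gives $w(ds)=\lambda s^{-2}ds$ on $[\lambda,\infty)$, and our results apply. The choice $f(u)=\max(\lambda u,1)-\max(\lambda,1)$ written in [1] gives a decreasing $\ell$, hence a backward diffusion, which we do not treat.

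## 4 The trained model as a sandpile

This section addresses Question 1. Its proofs, and that of Proposition 3.3, are in Appendix A.

### 4.1 The endpoint of training

**Definition 4.1 (Odometer).** A nonnegative $u\in H$ is an *odometer* of $g\in L^1$ if $g\le0$ a.e. on $\{u=0\}$ and $\mathcal E(u,\psi)=\mathbb E[g\psi1_{u>0}]$ for all bounded $\psi\in H$.

For a model $\rho$, let $g=\rho-\lambda$ if $\lambda>1$, and $g=\lambda-\rho$ if $\lambda<1$. In both cases $\mathbb Eg<0$ and $D_\lambda(\rho)=\mathbb Eg_+$.

**Proposition 4.2 (Sandpile map).** *This $g$ has a unique odometer $u$. With $\Omega=\{u>0\}$, the function*

$$B_\lambda\rho=\lambda1_\Omega+\rho1_{\Omega^c}$$

*is a model with $D_\lambda(B_\lambda\rho)=0$. Moreover, $\mathrm{TV}(B_\lambda\rho,B_\lambda\rho')\le\mathrm{TV}(\rho,\rho')$.*

**Theorem 4.3 (Endpoint).** *For every objective with threshold $\lambda$,*

$$\mathrm{TV}(\rho_t,B_\lambda\rho_0)=D_\lambda(\rho_t)\longrightarrow0\qquad(t\to\infty).$$

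*For the truncated reverse KL, $D_\lambda(\rho_t)\le\|\rho_0\|_2\,e^{-(1-1/\lambda)t/C_P}$.*

So the trained model depends on the weights $w$ only through the threshold.

### 4.2 The PR curve of the trained model

Let $\alpha^\square_s=\min(s,\lambda)\min(1,1/\lambda)$. This is the PR curve of a rectangle, whose corner (precision, recall) is $(1,1/\lambda)$ for $\lambda>1$ and $(\lambda,1)$ for $\lambda<1$.

**Corollary 4.4.** *Every minimizer $\rho$ of $D_\lambda$ satisfies $\alpha_s(\rho)\ge\alpha_s^\square$ for all $s$. The trained model satisfies*

$$\max\big(\alpha_s^\square,\alpha_s(\rho_0)\big)\le\alpha_s(B_\lambda\rho_0)\le\alpha_s^\square+\alpha_s(\rho_0).$$

In high dimension, $\alpha_s(\rho_0)$ is typically tiny. For a product $\rho_0=r^{\otimes n}$ with $r\ne1$, it is at most $\sqrt s\,(\mathbb E\sqrt r)^n$. At each fixed slope, training then does asymptotically as badly as a minimizer can. This answers Question 1: the trade-off appears even with no limit on capacity.

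## 5 Which samples does training keep?

Question 2 asks for the set $\Omega$, the solution of a free boundary problem in dimension $d$. The proofs for this section are in Appendix B.

### 5.1 Precision training

**Theorem 5.1 (Forgetting inequality).** *For every target, every model $\rho$, every $\lambda>1$ and every $T\ge0$,*

$$\mathrm{TV}\big(B_\lambda\rho,\;B_\lambda K_T\rho\big)\le\frac{e}{e-1}\,\alpha_\lambda(K_T\rho).$$

The models $\rho$ and $K_T\rho$ may be nearly singular to each other, in which case the contraction in Proposition 4.2 says nothing. Theorem 5.1 shows that they still lead to nearly the same trained model, as long as $K_T\rho$ is nearly singular to $P$. Whatever Langevin dynamics erases before it starts to mix has almost no effect on $\Omega$.

Often only one statistic survives that long. Let $\bar\Phi$ be the standard Gaussian tail function, and define $z$ by $\bar\Phi(z)=1/\lambda$.

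**Theorem 5.2 (Truncation along a slow mode).** *Fix $\lambda>1$. Consider targets $P_n$, models $\rho_n$ and functions $S_n$ with $LS_n=-\mu_nS_n$, $\mu_n>0$. Assume that, under $P_n$:*

1. *$S_n$ converges in law to $\mathcal N(0,1)$, and $\mathbb E\big||\nabla S_n|^2/\mu_n-1\big|\to0$;*
2. *for each $m>0$ there are times $T_n\ge0$ such that $K_{T_n}\rho_n-e^{mS_n-m^2/2}\to0$ in probability.*

*Then $\mathbb E\,|B_\lambda\rho_n-\lambda1_{S_n>z}|\to0$.*

The trained model is thus asymptotically $P_n$ conditioned on $\{S_n>z\}$.

### 5.2 Recall training

For $\lambda<1$, training fills $\Omega$ up to the level $\lambda P$ and leaves the initial model in place on $\Omega^c$. Here the initial likelihood ratio determines the outcome.

**Theorem 5.3 (The least realistic samples survive).** *Let $\lambda<1$, and let $\hat P_0=\rho_0P$ have finite relative Fisher information $I=4\mathcal E(\sqrt{\rho_0})$. For $\delta\in(0,1)$, put $W=(2+C_PI)/\delta^3$. There is $c>0$ such that*

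$$\hat P_0\big(\Omega^c\cap\{\rho_0\le c\}\big)\le\delta,\qquad\hat P_0\big(\Omega\cap\{\rho_0\ge Wc\}\big)\le\delta.$$

Up to mass $2\delta$, a threshold on $\log\rho_0$ decides whether a sample is left in place, except within a window of width $\log W$. This width is $O(\log d)$ when $C_P$, $I$ and $1/\delta$ are polynomial in $d$. By comparison, $\log\rho_0$ fluctuates on the scale $\sqrt d$ for product models.

## 6 Limit shapes

The proofs for this section are in Appendix C.

**Lipschitz generators and a Gaussian target:** If $G$ is $\sigma$-Lipschitz and $Z$ is standard Gaussian, then $Y=G(Z)-\mathrm E\,G(Z)$ satisfies, by Gaussian concentration,

$$\mathrm E\,e^{\theta\cdot Y}\le e^{\sigma^2|\theta|^2/2}\quad\text{for all }\theta\in\mathbb R^d.\tag{2}$$

The next result needs no independence between the coordinates of $Y$.

**Theorem 6.1 (Half-space).** *Let $P=\mathcal N(0,I_d)$ and $\lambda>1$. Let the model $\rho_0$ be the law of $b+Y$, where $Y$ satisfies (2) with $\sigma\ge1$. If $\kappa=\sigma^2\sqrt d/|b|^2\le1$, then*

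$$\mathrm{TV}\big(B_\lambda\rho_0,\;\lambda1_{b\cdot x>z|b|}\big)\le32\,\kappa\log\frac{2\sqrt\lambda}{\kappa}.$$

For fixed $\sigma$ and $\lambda$, a constant bias per coordinate gives an error $O(d^{-1/2}\log d)$. In the limit, the trained model remembers only the direction of the initial mean.

**Product distributions:** Let $\pi$ be a target and let $r\ne1$ be a model for $\pi$. Take $P=\pi^{\otimes n}$ and $\rho_0=r^{\otimes n}$.

**Theorem 6.2 (Products).** *The following hold as $n\to\infty$.*

*(a) Let $\lambda>1$, and suppose that the Langevin operator of $\pi$ has discrete spectrum. Let $\mu$ be the smallest positive eigenvalue of $-L$ on whose eigenspace $r$ has a nonzero projection, and let $\varphi$ be this projection divided by its $L^2$ norm. With $S=n^{-1/2}\sum_i\varphi(x_i)$,*

$$\mathbb E\,|B_\lambda\rho_0-\lambda1_{S>z}|\to0.$$

*(b) Let $\lambda<1$, and suppose that $r$ has finite relative Fisher information. There are $c_n$ such that $\hat P_0(\rho_0>c_n)\to1-\lambda$ and*

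$$\mathbb E\,|B_\lambda\rho_0-\lambda-\rho_01_{\rho_0>c_n}|\to0.$$

For $\pi=\mathcal N(0,1)$, $\varphi$ is a multiple of the Hermite polynomial whose degree is the order of the first moment that the initial model gets wrong. Any fixed error in that moment, however small, overrides all errors in higher moments.

**Sharpness of the exponent $1/4$:** Below the scale $d^{1/4}$, the variance takes over from the mean.

**Corollary 6.3.** *Let $P=\mathcal N(0,I_d)$ and $\hat P_0=\mathcal N(b,vI_d)$, with $\lambda>1$ and $v\in(0,2)$ fixed. As $d\to\infty$, the trained model is at TV distance $o(1)$ from $P$ conditioned on the following set.*

| Initial model | Data that are kept |
|---|---|
| $\lvert b\rvert\gg d^{1/4}$ | the half-space $b\cdot x>z\lvert b\rvert$ |
| $\lvert b\rvert\ll d^{1/4}$ and $v<1$ | the ball $\lvert x\rvert^2<d-z\sqrt{2d}$ |
| $\lvert b\rvert\ll d^{1/4}$ and $v>1$ | the exterior $\lvert x\rvert^2>d+z\sqrt{2d}$ |

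In the second row, training performs a radial version of the truncation trick [4]. In the third, it reaches perfect precision by keeping the fraction $1/\lambda$ of the data that has the lowest density.

## 7 Conclusion

For PR-divergences, the initial model decides which minimizer training finds. In the high-dimensional settings above, precision training keeps a fraction $1/\lambda$ of the data, selected by the initial error that Langevin dynamics is slowest to remove. Recall training keeps the fraction $1-\lambda$ of the initial samples with the largest likelihood ratio. These results concern an exact discriminator and an unconstrained generator. Whether the same shapes appear with finite networks remains open.

## Appendix A: Proofs for Sections 3 and 4

The arguments in this appendix are standard in the theory of monotone operators and obstacle problems.

### A.1 Proof of Proposition 3.3

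We use two facts about Hilbert spaces from [17].

- If $J$ is proper, convex and lower semicontinuous and $J(x_0)<\infty$, then $\dot x\in-\partial J(x)$ has a solution from $x_0$, and $J(x_T)+\int_0^T\|\dot x\|^2=J(x_0)$.
- If $(x_n,y_n)$ lie in the graph of a maximal monotone operator, converge weakly to $(x,y)$, and satisfy $\limsup\langle x_n,y_n\rangle\le\langle x,y\rangle$, then $(x,y)$ lies in the graph.

Let $H^{-1}$ be the completion of the centered functions of $L^2$ under $\|f\|_*^2=\mathbb E[f(-L)^{-1}f]$. For $\xi\in H$ and centered $f\in L^2$, we have $\|L\xi\|_*^2=\mathcal E(\xi)$ and $\langle L\xi,f\rangle_*=-\mathbb E[\xi f]$.

*Uniqueness.* Two trajectories satisfy $\frac{d}{dt}\frac12\|\rho_t-\rho_t'\|_*^2=-\mathbb E[(\xi_t-\xi'_t)(\rho_t-\rho'_t)]\le0$.

*Existence.* Let $Y_n$ be the Yosida approximation of $\Gamma$ with parameter $1/n$, and let $\Gamma_n(x)=Y_n(x)+(x-1)/n$. These functions are increasing and bi-Lipschitz, vanish at 1, and have uniformly linear growth. Define $J_n(\rho)=\mathbb E\int_1^\rho\Gamma_n$ on $1+H^{-1}$, with value $+\infty$ outside $L^2$. It is convex and lower semicontinuous. Differentiating in $L^2$ directions shows that a subgradient at $\rho$ exists only if $\Gamma_n(\rho)\in H$, and then equals $-L\Gamma_n(\rho)$. The first fact gives $\partial_t\rho^n=L\xi^n$ with $\xi^n=\Gamma_n(\rho^n)$ and

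$$J_n(\rho^n_T)+\int_0^T\mathcal E(\xi_t^n)\,dt=J_n(\rho_0)\le C.\tag{3}$$

In particular $\rho^n\in L^2(0,T;H)$. For convex $\theta$ with Lipschitz derivative, the chain rule gives

$$\tfrac d{dt}\mathbb E\theta(\rho^n)=-\mathcal E\big(\theta'(\rho^n),\Gamma_n(\rho^n)\big)\le0.$$

Hence $\|\rho^n_t\|_2\le\|\rho_0\|_2$, and $\xi^n$ is bounded in $L^2(0,T;H)$ for each $T$. Along a subsequence, $\xi^n$ converges weakly to some $\xi$. Then $\rho^n_t$ converges weakly in $L^2$ to $\rho_t=\rho_0+L\int_0^t\xi$ for every $t$, and $\mathbb E\theta(\rho_t)\le\mathbb E\theta(\rho_0)$.

Both $(\rho^n,\xi^n)$ and $(\rho,\xi)$ satisfy

$$2\int_0^T\mathbb E[\xi_t(\rho_t-1)]\,dt=\|\rho_0-1\|_*^2-\|\rho_T-1\|_*^2.$$

Weak lower semicontinuity gives $\limsup\int_0^T\mathbb E[\xi^n\rho^n]\le\int_0^T\mathbb E[\xi\rho]$. The pair $(\rho^n-Y_n(\rho^n)/n,\,Y_n(\rho^n))$ lies in the graph of $\Gamma$ and is within $O(1/n)$ of $(\rho^n,\xi^n)$ in $L^2$. By the second fact, $\xi\in\Gamma(\rho)$ a.e.

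Finally, let $\theta$ approximate $x\mapsto(s-x)_+$ uniformly. The case $s=0$ gives $\rho_t\ge0$, and the case $s>0$ gives $\alpha_s(\rho_t)\ge\alpha_s(\rho_0)$. By uniqueness we may restart at any time, which proves monotonicity. ∎

### A.2 Proof of Proposition 4.2

**Lemma A.1.** *Let $g\in L^2$ with $\mathbb Eg<0$, and let $c\ge0$. There is a nonnegative $u\in D(L)$ with $cu-Lu=g1_{u>0}$ and $g\le0$ a.e. on $\{u=0\}$.*

*Proof.* Minimize $\frac12\mathcal E(u)+\frac c2\mathbb Eu^2-\mathbb E[gu]$ over nonnegative $u\in H$. A minimizer exists, since $-\mathbb E[gu]\ge|\mathbb Eg|\,\mathbb Eu-\|g\|_2\sqrt{C_P\mathcal E(u)}$ makes the functional coercive.

Put $\tilde g=g-cu$. For nonnegative $\psi\in H$ we have $\mathcal E(u,\psi)\ge\mathbb E[\tilde g\psi]$. Equality holds for $\psi_\varepsilon=\min(\psi,u/\varepsilon)$, because $u-\varepsilon\psi_\varepsilon\ge0$. Moreover $\mathcal E(u,\psi_\varepsilon)\ge\mathbb E[\nabla u\cdot\nabla\psi\,1_{\varepsilon\psi<u}]$. Letting $\varepsilon\to0$ gives

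$$\mathbb E[\tilde g\psi]\le\mathcal E(u,\psi)\le\mathbb E[\tilde g\psi1_{u>0}].$$

Thus $u\in D(L)$ and $\tilde g\le-Lu\le\tilde g1_{u>0}$. Together with (1), this proves the lemma. ∎

**Lemma A.2.** *Let $u,u'$ be odometers of $g,g'\in L^1$. Put $\bar g=g1_{u=0}$ and $\bar g'=g'1_{u'=0}$. Then $\mathbb E|\bar g-\bar g'|\le\mathbb E|g-g'|$.*

*Proof.* Test the difference of the two equations against $(u-u')/\varepsilon$ clipped to $[-1,1]$, and let $\varepsilon\to0$. This gives

$$\mathbb E[\operatorname{sgn}(u-u')(\bar g-\bar g')]\le\mathbb E[\operatorname{sgn}(u-u')(g-g')].$$

On $\{u>u'\}$ we have $\bar g=0\ge\bar g'$, and symmetrically on $\{u<u'\}$. So the left side equals $\mathbb E[|\bar g-\bar g'|1_{u\ne u'}]$. On $\{u=u'\}$ we have $|\bar g-\bar g'|\le|g-g'|$ pointwise. Adding the two parts proves the lemma. ∎

Lemma A.1 with $c=0$ gives an odometer. Taking $\psi=1$ gives $\mathbb E[g1_\Omega]=0$, so $B_\lambda\rho=\lambda\pm\bar g$ is a model. It has zero loss because $\bar g\le0$. Lemma A.2 gives the contraction, and shows that two odometers of $g$ have the same $\bar g$. They then differ by a constant. Both vanish on $\{\bar g<0\}$, which has positive measure since $\mathbb E\bar g=\mathbb Eg<0$. Hence they are equal. ∎

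### A.3 Proof of Theorem 4.3

Let $g_t$ correspond to $\rho_t$, and replace $\xi$ by $-\xi$ if $\lambda<1$. Then $g_t=g_0+Lv_t$ with $v_t=\int_0^t\xi$. By the definition of the threshold, $\xi_t\ge0$, and $\xi_t=0$ where $g_t<0$. Also, for each $\varepsilon>0$ there is $c_\varepsilon>0$ with $\xi_t\ge c_\varepsilon$ where $g_t\ge\varepsilon$. Let $u$ be the odometer of $g_0$, and let $\bar g=g_01_{\Omega^c}$.

*Step 1: $v_t\le u$.* Put $y_t=v_t-u$. Then $Ly_t=g_t-\bar g$ is nonnegative where $\xi_t>0$. Choose a bounded nondecreasing $C^1$ function $\theta$ with bounded derivative, zero on $(-\infty,0]$ and positive elsewhere. Test $Ly_t$ against $\theta(y_t)\min(\xi_t,k)\in H$ and let $k\to\infty$. Dominated and monotone convergence give $A_t+A'_t\le0$ for a.e. $t$, where

$$A_t=\mathbb E[\theta(y_t)\nabla y_t\cdot\nabla\xi_t],\qquad A'_t=\mathbb E[\theta'(y_t)\xi_t|\nabla y_t|^2]\ge0.$$

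For a.e. $x$, both $y_t(x)$ and $\nabla y_t(x)$ are absolutely continuous in $t$. Since $y_0\le0$,

$$\mathbb E[\theta(y_T)|\nabla y_T|^2]=\int_0^T(2A_t+A'_t)\,dt\le0.$$

So $(y_t)_+$ is a constant $c(t)$, which is absolutely continuous in $t$, with $c(0)=0$. For a.e. $t$ with $c(t)>0$, we have $g_t=\bar g$ and $\xi_t=c'(t)$. As $\xi_t$ vanishes on $\{\bar g<0\}$, this forces $c'(t)=0$. Hence $c\equiv0$.

*Step 2: the identity.* On $\Omega^c$ we now have $v_t=0$, so $g_t=g_0\le0$ there by (1). Conservation of mass gives $\mathbb E[g_t1_\Omega]=\mathbb E[g_01_\Omega]=0$. Therefore

$$\mathrm{TV}(\rho_t,B_\lambda\rho_0)=\tfrac12\mathbb E[|g_t|1_\Omega]=\mathbb E(g_t)_+=D_\lambda(\rho_t).$$

*Step 3: convergence.* Since $\int_0^\infty\mathbb E\xi_t\,dt\le\mathbb Eu$, there are times $t_k\to\infty$ along which $(g_t)_+\to0$ in probability. The $L^2$ bound gives $D_\lambda(\rho_{t_k})\to0$, and $D_\lambda(\rho_t)$ is nonincreasing by Proposition 3.3.

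*Step 4: the rate.* For the truncated reverse KL, $\xi_t=(\rho_t-\lambda)_+$ and $P(\xi_t>0)\le1/\lambda$. Cauchy–Schwarz gives $(\mathbb E\xi_t)^2\le\mathbb E\xi_t^2/\lambda$, so $\mathcal E(\xi_t)\ge k\,\mathbb E\xi_t^2$ with $k=(1-1/\lambda)/C_P$. Here $Y_n=\frac n{n+1}\Gamma$. Passing to the limit in (3) and restarting at time $t'\le t$ gives

$$\mathbb E\xi_t^2+2k\int_{t'}^t\mathbb E\xi_\tau^2\,d\tau\le\mathbb E\xi_{t'}^2.$$

Hence $D_\lambda(\rho_t)\le\|\xi_t\|_2\le e^{-kt}\|\rho_0\|_2$. ∎

### A.4 Proof of Corollary 4.4

The map $s\mapsto\alpha_s(\rho)$ is concave and nondecreasing, and vanishes at 0. For a minimizer it equals $\min(1,\lambda)$ at $s=\lambda$, so it is at least $\alpha_s^\square$. The bound $\alpha_s(B_\lambda\rho_0)\ge\alpha_s(\rho_0)$ follows from Proposition 3.3 and Theorem 4.3. Finally, $\alpha_s(B_\lambda\rho_0)\le\min(s,\lambda)P(\Omega)+\alpha_s(\rho_0)$, and $P(\Omega)\le\min(1,1/\lambda)$. ∎

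## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5.1

We diffuse only the mass above the level $\lambda$, which does not change the sandpile. This process differs from Langevin dynamics only through the mass that has settled below $\lambda$. A maximal inequality then bounds the settled mass by the precision of Langevin dynamics.

Assume $T>0$. Fix $n\ge1$, and put $h=T/n$ and $R=(\mathrm{Id}-hL)^{-1}$.

*Step 1: the filling scheme.* Set $\rho^0=\rho$. Given the model $\rho^{k-1}$, apply Lemma A.1 with $g=\rho^{k-1}-\lambda$ and $c=1/h$. Call the solution $h\xi^k$, and set

$$\rho^k=\rho^{k-1}+hL\xi^k.$$

On $\{\xi^k>0\}$ we have $\rho^k=\lambda+\xi^k$. Elsewhere $\rho^k=\rho^{k-1}\le\lambda$. So $\rho^k$ is a model, $\xi^k=(\rho^k-\lambda)_+$, and the settled part $\nu^k=\min(\rho^k,\lambda)$ is nondecreasing in $k$.

*Step 2: $B_\lambda\rho^k=B_\lambda\rho^{k-1}$.* Let $u$ be the odometer of $\rho^{k-1}-\lambda$, and put $y=h\xi^k-u$. Then $Ly=\rho^k-B_\lambda\rho^{k-1}$. On $\{y>0\}$ we have $\xi^k>0$, so $Ly\ge\xi^k\ge y/h$ there. Hence

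$$0\ge-\mathcal E(y_+)=\mathbb E[y_+Ly]\ge\mathbb E[y_+^2]/h.$$

Thus $u'=-y$ satisfies $0\le u'\le u$ and $\rho^k+Lu'=B_\lambda\rho^{k-1}$. The right side equals $\lambda$ on $\{u'>0\}$. On $\{u'=0\}$, (1) gives $\rho^k=B_\lambda\rho^{k-1}\le\lambda$. So $u'$ is the odometer of $\rho^k-\lambda$, and the claim follows.

*Step 3: comparison with free diffusion.* Put $\xi^0=(\rho-\lambda)_+$, $\delta^0=\nu^0$ and $\delta^k=\nu^k-\nu^{k-1}\ge0$. The recursion reads $\xi^k=R(\xi^{k-1}-\delta^k)$. Therefore

$$R^n\rho=\xi^n+\sum_{k=0}^nR^{j_k}\delta^k,\qquad j_k=\min(n,\,n-k+1).\tag{4}$$

Both $R^n\rho$ and $\rho^n$ dominate $\xi^n$, so their TV distance is at most $a:=1-\mathbb E\xi^n=\mathbb E\nu^n$. By Step 2 and Proposition 4.2,

$$\mathrm{TV}(B_\lambda\rho,B_\lambda R^n\rho)\le a.\tag{5}$$

*Step 4: a maximal inequality.* For a measurable set $F$, let $f^*=\sup_{j\ge0}R^j1_F$. We claim that

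$$\mathbb E(f^*-1/e)_+\le P(F).\tag{6}$$

We follow Rota [14]. The operator $A=R^{1/2}=\int_0^\infty(\pi t)^{-1/2}e^{-t}K_{ht}\,dt$ is symmetric and Markov. Let $(X_j)$ be the stationary chain with transition operator $A$. By reversibility,

$$M_j:=A^j1_F(X_j)=\Pr(X_0\in F\mid X_j,X_{j+1},\dots),$$

so $(M_j)$ is a reverse martingale in $[0,1]$. Doob's inequality gives $\Pr(M^*>t)\le P(F)/t$ for $M^*=\sup_jM_j$. Also $\mathrm E[M_j\mid X_0]=R^j1_F(X_0)$, so $f^*(X_0)\le\mathrm E[M^*\mid X_0]$. By Jensen's inequality,

$$\mathbb E(f^*-1/e)_+\le\int_{1/e}^1\Pr(M^*>t)\,dt\le P(F).$$

*Step 5: the settled mass.* Take $F=\{R^n\rho>\lambda\}$. By (4), the symmetry of $R$ and $\sum_k\delta^k=\nu^n$,

$$\begin{aligned}\alpha_\lambda(R^n\rho)&=\lambda P(F)+\mathbb E[1_{F^c}R^n\rho]\\&\ge\lambda P(F)+\sum_k\mathbb E\big[\delta^k(1-R^{j_k}1_F)\big]\\&\ge\lambda P(F)+a-\mathbb E[\nu^nf^*].\end{aligned}$$

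Since $0\le\nu^n\le\lambda$, (6) gives $\mathbb E[\nu^nf^*]\le a/e+\lambda P(F)$. Hence $(1-1/e)\,a\le\alpha_\lambda(R^n\rho)$.

Insert this in (5) and let $n\to\infty$. By the spectral theorem, $(\mathrm{Id}-TL/n)^{-n}\rho\to K_T\rho$ in $L^2$. Both $B_\lambda$ and $\alpha_\lambda$ are continuous for TV, so the theorem follows. ∎

### B.2 Proof of Theorem 5.2

Let $\gamma$ be the standard Gaussian density on $\mathbb R$. Put $e_m(s)=e^{ms-m^2/2}$ and $\eta_m=\sqrt\lambda\,e^{-m^2/8}$. Then

$$\int\min(\lambda,e_m)\,\gamma\le\int\sqrt{\lambda e_m}\,\gamma=\eta_m.\tag{7}$$

**Lemma B.1.** *For $\lambda>1$ and $m>0$, there are a constant $C_m$ and a bounded, piecewise continuous $\tilde e_m\ge0$ with $\int\tilde e_m\gamma=1$ and $\frac12\int|e_m-\tilde e_m|\gamma\le\eta_m$, such that the following holds. For every target, every model $\rho$ and every $S$ with $LS=-\mu S$, $\mu>0$,*

$$\mathbb E|B_\lambda\rho-\lambda1_{S>z}|\le\mathbb E|\rho-\tilde e_m(S)|+C_m\,\mathbb E\big||\nabla S|^2/\mu-1\big|.$$

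*Proof.* Let $G(s)=\bar\Phi(s-m)-\lambda\bar\Phi(s)$, so that $G'=(\lambda-e_m)\gamma$. The function $G$ is negative on $(-\infty,z]$. It increases up to the point $s_*$ where $e_m=\lambda$, and then decreases to 0. For small $\zeta>0$, the set $\{G>\zeta\}$ is therefore an interval $(s_1,s_2)$ with $z<s_1<s_*<s_2<\infty$. Define

$$U(s)=\int_{-\infty}^s\frac{(G-\zeta)_+}{\gamma},\qquad\tilde e_m(s)=\lambda1_{s>z}+sU'(s)-U''(s),$$

with $U''=0$ outside $(s_1,s_2)$. The function $U'$ is Lipschitz with compact support. We have $\tilde e_m=e_m$ on $(s_1,s_2)$, and $\tilde e_m=\lambda1_{s>z}$ elsewhere. Since $(sU'-U'')\gamma=-(\gamma U')'$, we also have $\int\tilde e_m\gamma=1$. Hence

$$\tfrac12\int|e_m-\tilde e_m|\gamma=\int(e_m-\tilde e_m)_+\gamma\le\int_{-\infty}^{s_*}e_m\gamma+\int_{s_2}^\infty e_m\gamma.$$

The first term is strictly less than $\eta_m$ by (7), and $s_2\to\infty$ as $\zeta\to0$. Fix $\zeta$ so that the sum is at most $\eta_m$.

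Now put $u'=U(S)/\mu$ and

$$g'=SU'(S)-U''(S)|\nabla S|^2/\mu-\lambda1_{S\le z}\in L^1.$$

For bounded $\psi\in H$, testing $LS=-\mu S$ against $U'(S)\psi$ gives $\mathcal E(u',\psi)=\mathbb E[g'\psi1_{S>s_1}]$. As $\{u'>0\}=\{S>s_1\}$, the function $u'$ is an odometer of $g'$, with $\bar g'=-\lambda1_{S\le z}$. Moreover

$$g'+\lambda=\tilde e_m(S)+U''(S)\big(1-|\nabla S|^2/\mu\big).$$

Lemma A.2 with $g=\rho-\lambda$ gives the claim, with $C_m=\sup|U''|$. ∎

To prove the theorem, fix $m$ and put $h_n=K_{T_n}\rho_n$. By the hypotheses and (7), $\lim\alpha_\lambda(h_n)\le\eta_m$. Since $\tilde e_m$ is bounded and a.e. continuous,

$$\mathbb E|h_n-\tilde e_m(S_n)|=1+\mathbb E\tilde e_m(S_n)-2\,\mathbb E\min\big(h_n,\tilde e_m(S_n)\big)\longrightarrow\int|e_m-\tilde e_m|\gamma\le2\eta_m.$$

Theorem 5.1, followed by Lemma B.1 applied to $h_n$, gives

$$\limsup_n\mathbb E|B_\lambda\rho_n-\lambda1_{S_n>z}|\le\Big(\frac{2e}{e-1}+2\Big)\eta_m.$$

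Letting $m\to\infty$ concludes the proof. ∎

### B.3 Proof of Theorem 5.3

The odometer satisfies $\mathcal E(u,\psi)=\mathbb E[(\lambda-\rho_0)\psi1_\Omega]$ for all $\psi\in H$. Put $V=\mathbb Eu$, $M=\max(1,V/C_P)$ and $c=\delta M$.

Taking $\psi=u$ gives $\mathcal E(u)\le V$. Since $u=0$ on $\Omega^c$, we get $V^2P(\Omega^c)\le\operatorname{Var}u\le C_PV$. Thus $MP(\Omega^c)\le1$, and

$$\hat P_0(\Omega^c\cap\{\rho_0\le c\})\le c\,P(\Omega^c)\le\delta.$$

Next take $\psi=\min\big(1,\sqrt{\rho_0/(Wc)}\big)$. It satisfies $\mathbb E\psi\le(Wc)^{-1/2}$ and $\mathcal E(\psi)\le I/(4Wc)$. By Cauchy–Schwarz,

$$\begin{aligned}\hat P_0(\Omega\cap\{\rho_0\ge Wc\})&\le\mathbb E[\rho_0\psi1_\Omega]=\lambda\mathbb E[\psi1_\Omega]-\mathcal E(u,\psi)\\&\le\frac{1+\frac12\sqrt{VI}}{\sqrt{Wc}}\le\sqrt{\frac{M(2+C_PI)}{Wc}}=\delta.\qquad∎\end{aligned}$$

## Appendix C: Proofs for Section 6

### C.1 Proof of Theorem 6.1

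Let $S=b\cdot x/|b|$, so that $LS=-S$ and $|\nabla S|=1$. Choose $m^2=8\log(\sqrt\lambda/\kappa)$, which gives $\eta_m=\kappa$, and put $\tau=\kappa m^2$. The claimed bound is at least $4(\tau+\kappa)$, so we may assume $\tau\le1/4$. Then

$$\varepsilon:=\frac{m^2}{|b|^2}=\frac{\tau}{\sigma^2\sqrt d}\le\frac14.$$

Choose $T$ with $e^{-2T}=\varepsilon$, and let $Z$ be standard Gaussian and independent of $Y$. The model $K_T\rho_0$ is the law of $\sqrt\varepsilon\,b+\sqrt\varepsilon\,Y+\sqrt{1-\varepsilon}\,Z$. The model $e_m(S)$ is the law of $\sqrt\varepsilon\,b+Z$.

We bound the $\chi^2$ divergence of the first from the second by the usual second-moment computation. Remove the common shift, and let $Y'$ be an independent copy of $Y$. Mehler's formula gives

$$1+\chi^2=(1-\varepsilon^2)^{-d/2}\,\mathrm E\exp\frac{2\varepsilon\,Y\cdot Y'-\varepsilon^2(|Y|^2+|Y'|^2)}{2(1-\varepsilon^2)}\le(1-\varepsilon^2)^{-d/2}\,\mathrm E\,e^{\theta Y\cdot Y'},$$

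where $\theta=\varepsilon/(1-\varepsilon^2)$. Note that $\varepsilon^2\le\theta^2\sigma^4\le2\tau^2/d$. Applying (2) twice,

$$\mathrm E\,e^{\theta Y\cdot Y'}\le\mathrm E\,e^{\theta^2\sigma^2|Y'|^2/2}=\mathrm E\,e^{\theta\sigma Z\cdot Y'}\le\mathrm E\,e^{\theta^2\sigma^4|Z|^2/2}=(1-\theta^2\sigma^4)^{-d/2}.$$

Therefore $1+\chi^2\le(1-2\tau^2/d)^{-d}\le(1-2\tau^2)^{-1}\le1+4\tau^2$. It follows that

$$\mathrm{TV}\big(K_T\rho_0,e_m(S)\big)\le\tfrac12\sqrt{\chi^2}\le\tau.$$

By (7), $\alpha_\lambda(K_T\rho_0)\le\tau+\kappa$. By Lemma B.1, $\mathrm{TV}(B_\lambda K_T\rho_0,\lambda1_{S>z})\le\tau+\kappa$. Theorem 5.1 now gives

$$\mathrm{TV}(B_\lambda\rho_0,\lambda1_{S>z})\le\Big(\frac e{e-1}+1\Big)(\tau+\kappa)\le4(\tau+\kappa).\qquad∎$$

### C.2 Proof of Theorem 6.2

The semigroup of $\pi^{\otimes n}$ is the tensor power of that of $\pi$, and the two have the same Poincaré constant.

(a) We check the hypotheses of Theorem 5.2. We have $LS=-\mu S$ and $\mathbb E|\nabla\varphi|^2=\mu$. The first hypothesis follows from the central limit theorem and the law of large numbers in $L^1$.

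Write the projection of $r$ as $a\varphi$ with $a>0$. By the choice of $\mu$, $e^{\mu T}(K_Tr-1)\to a\varphi$ in $L^2(\pi)$ as $T\to\infty$. For large $n$, define $T_n$ by $ae^{-\mu T_n}=m/\sqrt n$. Then

$$K_{T_n}\rho_0=\prod_{i=1}^n\Big(1+\frac m{\sqrt n}\varphi_n(x_i)\Big),$$

where $\varphi_n$ is centered and $\varphi_n\to\varphi$ in $L^2(\pi)$. In particular the functions $\varphi_n^2$ are uniformly integrable. So, in probability,

$$\max_i\frac{|\varphi_n(x_i)|}{\sqrt n}\to0,\qquad\frac1n\sum_i\varphi_n(x_i)^2\to1,\qquad\frac1{\sqrt n}\sum_i\varphi_n(x_i)-S\to0.$$

Expanding the logarithm to second order gives $\log K_{T_n}\rho_0=mS-m^2/2+o_P(1)$. As $S$ is tight, the second hypothesis holds.

(b) The Fisher information of $\rho_0$ is $n$ times that of $r$. Apply Theorem 5.3 with $\delta=1/n$, and call its threshold $c_n$. Then $\log W=O(\log n)$.

Under $r\pi$, the variable $\log r$ has finite variance because $r\in L^2(\pi)$. This variance is positive. Otherwise $\sqrt r\in H$ would take at most two values, so its gradient would vanish and $r$ would equal 1. By the central limit theorem, $\hat P_0(c_n<\rho_0<Wc_n)\to0$. Hence

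$$\hat P_0\big(\Omega^c\,\triangle\,\{\rho_0>c_n\}\big)\to0.$$

On $\Omega^c$ we have $\rho_0\ge\lambda$, so $\lambda P(\Omega^c)\le\alpha_\lambda(\rho_0)\le\sqrt\lambda\,(\mathbb E\sqrt r)^n\to0$. These two limits give the $L^1$ statement. Comparing total masses then gives $\hat P_0(\rho_0>c_n)\to1-\lambda$. ∎

### C.3 Proof of Corollary 6.3

The condition $v<2$ ensures $\rho_0\in L^2$. The first row is Theorem 6.1.

For the other rows, first take $b=0$. Theorem 6.2(a) applies with $\mu=2$ and $\varphi(x)=\operatorname{sgn}(v-1)(x^2-1)/\sqrt2$, which gives the stated sets. For each fixed $m$, the times used in its proof satisfy $e^{-T}=O(d^{-1/4})$.

For general $b$, the model $K_T\rho_0$ is $\mathcal N\big(e^{-T}b,\,(1+(v-1)e^{-2T})I_d\big)$. If $|b|=o(d^{1/4})$, then $e^{-T}|b|\to0$, so this model is at TV distance $o(1)$ from the one obtained for $b=0$. The hypotheses of Theorem 5.2 therefore hold with the same $S$. ∎
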